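# Limits on the robustness of quantum annealing protocols on the Ising ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent control errors multiply the Hamiltonian of a quantum annealer by an unknown factor $1+\epsilon(t)$. Existing fidelity bounds certify a given protocol, but they do not say how robust the best protocol is. We determine this up to universal constants for the uniform Ising ring with an even number $N$ of spins, with unrestricted run time and errors subject only to $|\epsilon(t)|\le\hat\epsilon\le 1/2$. The optimal worst-case residual energy is of order $\hat\epsilon^2\ln N$, and the optimal worst-case success probability is $N^{-\Theta(\hat\epsilon^2)}$. Thus no annealing or bang-bang protocol has an error threshold independent of the system size, and slow linear annealing has the optimal order of cost. If all translation-invariant free-fermion controls of range $R<N/2$ are admitted, then $\ln N$ is replaced by $1+(\ln N)/R$. A threshold then exists exactly when the range is at least of order $\ln N$. Finally, we show that a sufficiently strong three-spin interaction outside this class restores a size-independent success probability.

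## 1. Introduction

Quantum annealing (QA, [1, 2]) and the quantum approximate optimization algorithm (QAOA, [3]) prepare the ground state of a cost Hamiltonian by combining it with a mixer. Choosing the combination is an optimal control problem [4, 5]. The Ising ring has served as a test case for both algorithms since their early days [2, 3], and the noise-free optimum of QAOA on the ring is now known at every depth [6, 7].

On a real device, the applied Hamiltonian differs from the intended one. For multiplicative errors, called coherent control errors, worst-case fidelity bounds were derived for circuits in [8]. Funcke and Berberich [9] extended them to QA with time-varying errors. They bound the loss of fidelity through $\hat\epsilon\int\|H\|\,\mathrm dt$ and use this integral as a regularizer. Sharper guarantees for more general errors appear in [10, 11]. All of these results give sufficient conditions for robustness.

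Less is known about necessary conditions. García-Pintos et al. [12] bound the leading-order effect of white noise from below, but for a given path length their bound tends to zero as the run time grows. Particular Ising annealing schedules have been studied under white noise in the field [13] and under static errors in the couplings [14]. It is also known that resonant perturbations can spoil adiabatic evolution [15]. These works leave open whether a well-chosen protocol could avoid the damage.

In this paper, we ask whether the *best* protocol tolerates a fixed level of coherent control errors as the system grows. To answer this for the ring, we estimate the worst-case problem itself, for which the regularized problem of [9] is a surrogate. The tolerable error level turns out to be of order $(\ln N)^{-1/2}$. The bound of [9] certifies at most order $N^{-2}$ for this model.

Our main contribution is a nonperturbative lower bound on the cost of every protocol, whatever its duration, amplitude or shape. It also covers translation-invariant free-fermion controls of range $R$, which include the finite-range counterdiabatic terms of [16, 17]. We match the bound for every $R$ by explicit slow protocols. In a fast sweep, the counterdiabatic terms of [16] assist the momenta above roughly $1/R$. For robustness, we find that a range of order $\ln N$ is necessary and sufficient.

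The paper is organized as follows. Section 2 states the problem and the main result. Section 3 proves the lower bound, and Section 4 constructs protocols which attain it. Section 5 shows that the restriction to free fermions is needed, and Section 6 concludes. The appendix contains technical assumptions and the proofs of three auxiliary estimates.

## 2. Quantum annealing on the Ising ring

Let $N\ge4$ be even, and take site indices modulo $N$. The mixer and the problem Hamiltonian are
$$
B=-\sum_{j=1}^N\sigma_j^x,\qquad C=-\sum_{j=1}^N\sigma_j^z\sigma_{j+1}^z .
$$
The initial state is the ground state $|x^B\rangle=|+\rangle^{\otimes N}$ of $B$.

**Protocols.** A *standard protocol* is $H(t)=u(t)B+(1-u(t))C$ with $u:[0,T]\to[0,1]$. This is the class considered in [9], and it contains QA and QAOA of any depth. More generally, for an integer $1\le R<N/2$, let $\mathcal H_R$ be the real span of $B$ and the operators
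$$
G_r^{ab}=\sum_{j=1}^N\sigma_j^a\,\sigma^x_{j+1}\cdots\sigma^x_{j+r-1}\,\sigma^b_{j+r},\qquad a,b\in\{y,z\},\quad 1\le r\le R .
$$
Up to constants, these are the translation-invariant Hamiltonians of range $R$ that are quadratic in Jordan–Wigner fermions. A *protocol of range $R$* is any bounded measurable map $H:[0,T]\to\mathcal H_R$. Standard protocols have range $1$.

**Coherent control error.** As in [9], the state obeys
$$
|\dot x\rangle=-\mathrm i\,(1+\epsilon(t))H(t)|x\rangle,\qquad |\epsilon(t)|\le\hat\epsilon .
$$
Let $J=\langle x(T)|C|x(T)\rangle+N$ be the residual energy, and let $P$ be the probability of measuring a ground state of $C$. We study
$$
J^*=\inf_{T,H}\ \sup_\epsilon J,\qquad P^*=\sup_{T,H}\ \inf_\epsilon P,
$$
where $H$ runs over all protocols of range $R$.

**Optimal worst-case performance (main result).** *There is a universal constant $\kappa>0$ with the following property. Let $N\ge4$ be even, $1\le R<N/2$ and $0<\hat\epsilon\le1/2$, and put*
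$$
\Gamma=\hat\epsilon^2\Big(1+\frac{\ln N}{R}\Big).
$$
*Then*
$$
\kappa\Gamma\le J^*\le15\,\Gamma,\qquad \mathrm e^{-5\Gamma}\le P^*\le \mathrm e^{-\kappa\Gamma/4}. \tag{1}
$$
*For $R=1$, the same bounds hold if only standard protocols are admitted.*

In particular, the largest error level compatible with $P^*\ge1/2$ is of order $(1+(\ln N)/R)^{-1/2}$. At a fixed error level, $P^*$ stays bounded away from zero as $N\to\infty$ if and only if $R=\Omega(\ln N)$. The constant $\kappa$ that we obtain is very small, and we have not tried to optimize it.

**Mode decomposition.** The Jordan–Wigner transformation [16, 18] splits the dynamics into independent qubits, or modes, labelled by $k=\pi/N,3\pi/N,\dots,\pi-\pi/N$, see Appendix A. Their Bloch vectors satisfy
$$
\dot b_k=(1+\epsilon(t))\,\omega_k(t)\times b_k,\qquad b_k(0)=e_z . \tag{2}
$$
The operator $B$ corresponds to the field $\omega_k=-4e_z$. The operator $C$ corresponds to $\omega_k=-4f_k$, where $f_k=(\sin k,0,-\cos k)$. With $p_k=(1-b_k(T)\cdot f_k)/2$, we have
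$$
J=4\sum_kp_k,\qquad P=\prod_k(1-p_k)\le \mathrm e^{-J/4}. \tag{3}
$$
In the variable $\eta=\tan(k/2)$, the fields produced by $\mathcal H_R$ are exactly those of the form
$$
\omega(\eta)=(1+\eta^2)^{-R}\sum_{l=0}^{2R}a_l\eta^l,\qquad a_l\parallel e_z\ \ (l\text{ even}),\qquad a_l\perp e_z\ \ (l\text{ odd}), \tag{4}
$$
with $a_l\in\mathbb R^3$. We write $v^z$ for the $z$-component of a vector $v$ and $v^\perp$ for its projection onto the $xy$-plane.

*Remark.* Consider a standard protocol with $P\ge1/2$ in the absence of errors. The polar angle of the mode $k=\pi/N$ must reach $\pi/4$, and it changes at a rate of at most $|\omega_k^\perp|\le4\pi/N$. Hence $T\ge N/16$. Testing $H$ on ground states of $B$ and $C$ gives $\|H\|\ge N/2$. The Lipschitz bound of [9] therefore satisfies $L=\int\|H\|\,\mathrm dt\ge N^2/32$, and the guarantee $1-L^2\hat\epsilon^2/2$ is informative only for $\hat\epsilon=O(N^{-2})$.

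## 3. A lower bound on the cost of every protocol

The modes with small $k$ have to travel from the north pole almost to the south pole, and they occupy about $\ln N$ momentum scales. We show that a protocol can advance only $O(R)$ scales before it gives the error an opportunity to add order $\hat\epsilon^2$ to the cost.

The first ingredient says that a robust qubit must stay aligned with its field, in a sense that does not involve the duration or the field strength.

**Alignment estimate.** *Let $\omega:[t_0,t_1]\to\mathbb R^3$ be piecewise constant. Let $b_\epsilon$ solve $\dot b=(1+\epsilon)\,\omega\times b$ with $b(t_0)=b^0$, where $|b^0|\le1$, and put*
$$
d=\sup_{|\epsilon|\le\hat\epsilon}|b_\epsilon(t_1)-b_0(t_1)|.
$$
*Then there is a Lipschitz curve $c$ with $c(t_0)=b^0$ and*
$$
\int_{t_0}^{t_1}|\omega\times c|\,\mathrm dt\le\frac{3d}{\hat\epsilon},\qquad \int_{t_0}^{t_1}|\dot c-\omega\times c|\,\mathrm dt\le3d . \tag{5}
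$$
*In particular, $|c(t)-b^0|\le 3d/\hat\epsilon+3d$ and $|c(t)-b_0(t)|\le3d$ for all $t$.*

The proof is given in Appendix B. The curve $c$ is the Steiner point of the convex hull of all states that the errors can produce. The error-free trajectory could not be used in its place, since it may precess in a small circle for an arbitrarily long time.

The second ingredient says that a field of range $R$ cannot be aligned with many tilted vectors at well-separated momenta. We call $c\in\mathbb R^3$ *tilted* if $|c|\le2$, $|c^z|\ge1/4$ and $|c^\perp|\ge1/4$.

**Separation of scales.** *Let $\omega$ have the form (4). Let $R^{-1/2}\ge\eta_1>\dots>\eta_{2R+1}>0$ satisfy $\eta_j/\eta_{j+1}\ge1089$. Then there is an index $j$ such that, for every tilted $c$ and every $0<\eta\le\eta_j$,*
$$
|\omega^\perp(\eta)|\le24\,\frac{\eta}{\eta_j}\,|\omega(\eta_j)\times c| . \tag{6}
$$

The proof is given in Appendix C. We now derive the lower bound in four steps. By Appendix A, we may assume that the protocol is piecewise constant. Put $\delta=1/100$.

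**Step 1: a random error signal.** We recursively construct times $0=t_0<t_1<\dots$ and vectors $\bar b_k^{\,i}$, starting from $\bar b_k^{\,0}=e_z$. Suppose that $t_i<T$. Let $\Phi_\epsilon^k(t)$ be the rotation generated by (2) between $t_i$ and $t$, and define
$$
d(t)=\max_k\ \sup_\epsilon\big|\big(\Phi^k_\epsilon(t)-\Phi^k_0(t)\big)\bar b_k^{\,i}\big| .
$$
This function is Lipschitz and vanishes at $t_i$.

If $d$ reaches $\delta\hat\epsilon$ on $[t_i,T]$, let $t_{i+1}$ be the first time at which it does. In this case we call $[t_i,t_{i+1}]$ a *full* interval. We choose an error $\epsilon_i$ on it which produces a deviation of at least $\delta\hat\epsilon/2$ in some mode. Otherwise, we set $t_{i+1}=T$ and $\epsilon_i=0$. In both cases, let
$$
\bar b_k^{\,i+1}=\tfrac12\big(\Phi_0^k(t_{i+1})+\Phi_{\epsilon_i}^k(t_{i+1})\big)\,\bar b_k^{\,i}.
$$

By the parallelogram identity, no $|\bar b_k^{\,i}|$ increases with $i$, and every full interval decreases $\sum_k|\bar b_k^{\,i}|^2$ by at least $(\delta\hat\epsilon)^2/16$. The construction therefore reaches $T$ after a finite number $m$ of intervals, of which at least $m-1$ are full.

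Now let the error equal $\epsilon_i$ or $0$ on the $i$th interval, with equal probabilities and independently for each $i$. Then $\bar b_k^{\,m}$ is the expectation of $b_k(T)$. The expected cost satisfies
$$
\bar J=2\sum_k\big(1-\bar b_k^{\,m}\cdot f_k\big)\ge\sum_k\big(1-|\bar b_k^{\,m}|^2\big)\ge(m-1)\frac{(\delta\hat\epsilon)^2}{16}. \tag{7}
$$

**Step 2: motion within one interval.** On $[t_i,t_{i+1}]$, we apply the alignment estimate to each mode, with $b^0=\bar b_k^{\,i}$ and $d\le\delta\hat\epsilon$. Since $\hat\epsilon\le1/2$, we obtain curves $c_k$ with
$$
\int_{t_i}^{t_{i+1}}|\omega_k\times c_k|\,\mathrm dt\le3\delta,\qquad |c_k(t)-\bar b_k^{\,i}|\le5\delta,\qquad |\bar b_k^{\,i+1}-\bar b_k^{\,i}|\le7\delta . \tag{8}
$$
The last bound uses that $\bar b_k^{\,i+1}$ lies within $d$ of the error-free endpoint, which lies within $3d$ of $c_k(t_{i+1})$.

If $m=1$, then (8) gives $\bar b_k^{\,m}\cdot f_k<0$ for $k=\pi/N$, so that $\bar J\ge2$. If $m\ge2$, we use (7). In both cases,
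$$
m\le\frac{32\,\bar J}{(\delta\hat\epsilon)^2}. \tag{9}
$$

**Step 3: progress within one interval.** Select the modes $k=1089^j\pi/N$, $j=0,1,\dots$, which satisfy $k\le N^{-1/2}$. If there are $M$ of them, then $\ln N\le14M+3$. Their values of $\eta$ are at most $R^{-1/2}$, and consecutive values differ by a factor of at least $1089$.

Call a selected mode *good* if $\bar b_k^{\,m}\cdot f_k\ge0.9$. By the first equality in (7), at least $M-5\bar J$ selected modes are good. A good mode has $|\bar b_k^{\,i}|\ge0.9$ for all $i$. Its final $z$-component is negative, because $|\bar b_k^{\,m}-f_k|^2\le0.2$ and $k\le1/2$.

We measure progress by the truncated height
$$
\chi(b)=\min\{\max\{b^z,0.4\},0.5\}.
$$
For each good mode, $\chi$ falls from $0.5$ to $0.4$ during the protocol. We claim that, for every $i$,
$$
\sum_{k\ \mathrm{good}}\big|\chi(\bar b_k^{\,i+1})-\chi(\bar b_k^{\,i})\big|\le\frac R4 . \tag{10}
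$$

Number the good modes with a nonzero contribution by $j=1,2,\dots$, in decreasing order of $\eta$. By (8), each of them starts the interval at a height in $[0.33,0.57]$. Throughout the interval, we thus have $c_j^z\in[0.28,0.62]$ and $0.85\le|c_j|\le1.05$. Hence $c_j(t)$ is tilted.

The first $2R+1$ of these modes contribute at most $7\delta$ each. If there are further modes $l>2R+1$, we apply (6) to the first $2R+1$ modes at each time $t$. The index in (6) may depend on $t$, but in every case
$$
|\omega_l^\perp(t)|\le24\sum_{j=1}^{2R+1}1089^{\,j-l}\,|\omega_j(t)\times c_j(t)| .
$$
By (2), the height of mode $l$ changes by at most $\frac32\int|\omega_l^\perp|\,\mathrm dt$. Using (8), all further modes together contribute at most
$$
\tfrac32\cdot24\cdot3\delta\sum_{l>2R+1}\ \sum_{j\le2R+1}1089^{\,j-l}<\delta .
$$
The sum in (10) is therefore at most $7\delta(2R+1)+\delta\le R/4$, as claimed.

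**Step 4: counting intervals.** Summing (10) over all intervals gives $(M-5\bar J)/10\le mR/4$. Consequently,
$$
1+\frac{\ln N}{R}\le4+\frac{14M}{R}\le70\,\bar J+39\,m .
$$
Together with (9), this yields $\bar J\ge\kappa\Gamma$ for a universal $\kappa>0$. Some realization of the random error has $J\ge\bar J$, and by (3) it has $P\le\mathrm e^{-\kappa\Gamma/4}$. This proves the lower bound on $J^*$ and the upper bound on $P^*$ in (1). ∎

## 4. Protocols attaining the lower bound

All modes experience the same error signal. In a slow sweep, they respond at different frequencies, so the error has to divide its strength among them. The following estimate makes this precise. Let
$$
\gamma^2=\frac{\hat\epsilon^2}{2(1-\hat\epsilon^2)}\le\frac23\,\hat\epsilon^2 .
$$

**Slow sweep bound.** *Let $\hat\epsilon\le1/2$. Consider finitely many qubits driven by a common error and by the fields*
$$
\omega_k=-E_k(s)\,\big(\sin\theta_k(s),\,0,\,\cos\theta_k(s)\big),\qquad s=t/T .
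$$
*Assume that $E_k>0$ and $\theta_k$ are continuously differentiable on $[0,1]$, that $\int_0^1|\theta_k'|\,\mathrm ds\le\pi$, and that $E_k-E_l$ has finitely many zeros for $k\ne l$. Each qubit starts in its ground state, and $p_k$ is its final excitation probability. Then*
$$
\limsup_{T\to\infty}\,\sup_\epsilon\ 4\sum_kp_k\le\pi\gamma^2\Lambda,\qquad \liminf_{T\to\infty}\,\inf_\epsilon\ \prod_k(1-p_k)\ge\mathrm e^{-\gamma^2\Lambda}, \tag{11}
$$
*where*
$$
\Lambda=\int_0^1\max_k|\theta_k'(s)|\,\mathrm ds .
$$

The proof is given in Appendix D. Since $\Lambda$ contains a maximum over the modes, rather than a sum, modes which turn at the same time are charged only once. To complete the proof of (1), it suffices to find a sweep of range at most $R$ with
$$
\Lambda\le7+\frac{4\ln N}{R}. \tag{12}
$$

**Linear annealing.** For $H=(1-s)B+sC$, we have $-\omega_k/4=(s\sin k,\,0,\,1-s-s\cos k)$. Therefore,
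$$
E_k^2=16\big(1-2s(1-s)(1+\cos k)\big),\qquad \theta_k'=\frac{2\eta}{(1-2s)^2+\eta^2}.
$$
The frequencies are distinct for $0<s<1$, and $\theta_k$ increases from $0$ to $\pi-k$. Put $g=1-2s$ and $\eta_0=\tan(\pi/2N)$. Maximizing over $\eta\ge\eta_0$ gives
$$
\Lambda\le2\int_0^{\eta_0}\frac{\eta_0\,\mathrm dg}{g^2+\eta_0^2}+2\int_{\eta_0}^1\frac{\mathrm dg}{2g}=\frac\pi2+\ln\frac1{\eta_0}\le2+\ln N .
$$
This proves (12) for $R\le2$, using a standard protocol.

*Remark.* For $N=10^6$ and $\hat\epsilon=0.1$, the bound (11) guarantees $P>0.92$ for every error signal once linear annealing is slow enough.

**Annealing with range $R\ge3$.** The aim is to turn many momentum scales simultaneously. For this we need an odd rational function of $\eta$ which varies little over many scales. We place its poles in geometric progression, an idea from Newman's rational approximation of $|x|$ [19]. Let
$$
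\ell=\min\Big\{\Big\lfloor\frac{R-1}2\Big\rfloor,\ \lfloor\ln N\rfloor\Big\},\qquad \lambda=N^{1/\ell}\ge\mathrm e,\qquad \beta_j=\frac{\lambda^{2j-1}}{N},
$$
and define
$$
W(\eta)=\sum_{j=1}^{\ell}\frac{\beta_j\eta}{\eta^2+\beta_j^2}=\frac{F(\eta)}{D(\eta)},\qquad D(\eta)=\prod_{j=1}^\ell(\eta^2+\beta_j^2).
$$
Every mode has $\eta\in[1/N,N]$, so $\eta$ is within a factor $\lambda$ of some $\beta_j$. Moreover, the $j$th term of $W$ is at most $\min\{\eta/\beta_j,\beta_j/\eta\}$. Hence
$$
\frac1{2\lambda}\le W(\eta)\le\frac2{1-\lambda^{-2}}\le3 . \tag{13}
$$

Consider the sweep
$$
\omega=-\frac{(2XY,\ 0,\ Y^2-X^2)}{(1+\eta^2)^{2\ell+1}},\qquad X=sD,\qquad Y=s\eta D+(1-s)F .
$$
The polynomial $X$ is even in $\eta$, the polynomial $Y$ is odd, and both have degree at most $2\ell+1$. By (4), the sweep has range $2\ell+1\le R$. Since $Y>0$, the field does not vanish, and $\theta_k=2\arctan(X/Y)$ is smooth. With $\mu=(1-s)/s$, we have
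$$
\cot\frac{\theta_k}2=\eta+\mu W(\eta).
$$
Thus $\theta_k$ increases from $0$ to $\pi-k$, and the ground state moves from $e_z$ to $f_k$.

The frequency $E_k=(X^2+Y^2)/(1+\eta^2)^{2\ell+1}$ is a polynomial in $s$. As a polynomial in $\mu$, the function $E_k/s^2$ has the roots $(-\eta\pm\mathrm i)/W(\eta)$, and these determine $\eta$. Different modes therefore have equal frequencies at only finitely many values of $s$.

Finally, $|\partial_\mu\theta_k|\le2W/(1+\mu^2W^2)$. Using (13) and splitting the integral at $\mu=1/3$ and $\mu=2\lambda$, we obtain
$$
\Lambda\le\int_0^\infty\max_{1/(2\lambda)\le W\le3}\frac{2W}{1+\mu^2W^2}\,\mathrm d\mu=\pi+\ln6+\frac{\ln N}{\ell}.
$$
Since $\ell\ge\min\{R/4,(\ln N)/2\}$, this implies (12) and completes the proof of (1). ∎

## 5. An interacting catalyst

One might suspect that the absence of a threshold follows from locality and symmetry alone. We show that it does not.

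Let $K=\sum_j\Pi_j$, where $\Pi_j$ acts on the sites $j,j+1,j+2$ and projects onto the orthogonal complement of $\mathrm{span}\{|000\rangle,|111\rangle,|{+}{+}{+}\rangle\}$. This operator is translation invariant and commutes with the global spin flip.

**Threshold with three-spin interactions.** *For every even $N\ge4$ and $0<\hat\epsilon\le1/2$, there are $T$ and $\Delta$ such that the protocol*
$$
H(t)=\Delta K+H_0(t),\qquad H_0(t)=(1-t/T)B+(t/T)C,
$$
*achieves $P\ge\mathrm e^{-3\hat\epsilon^2}$ for every error signal.*

*Proof.* A state lies in $\ker K$ exactly if its amplitudes are unchanged whenever three consecutive bits are changed from one non-constant pattern to another. These moves include adjacent transpositions and $110\leftrightarrow100$, so they connect all non-constant bit strings. In the flip-even sector, which contains the dynamics, the kernel is therefore
$$
V=\mathrm{span}\{|x^B\rangle,|\mathrm{GHZ}\rangle\},\qquad |\mathrm{GHZ}\rangle=\frac{|0\cdots0\rangle+|1\cdots1\rangle}{\sqrt2}.
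$$

Let $Q$ be the projector onto $V$. The compressions of $B$ and $C$ to $V$ have the unique ground states $|x^B\rangle$ and $|\mathrm{GHZ}\rangle$. Their overlap $2^{(1-N)/2}$ lies strictly between $0$ and $1$, so their Bloch vectors are neither parallel nor antiparallel. Up to a multiple of the identity, $QH_0Q$ is thus a single-qubit sweep whose field never vanishes and turns monotonically in a plane by less than $\pi$. By (11) and $\pi\gamma^2<3\hat\epsilon^2$, we can fix $T$ such that this reduced sweep has worst-case success probability strictly above $\mathrm e^{-3\hat\epsilon^2}$.

It remains to take the usual strong-coupling limit, compare [20], uniformly in the error. Let $\psi(t)\in V$ solve the reduced equation $\mathrm i\dot\psi=(1+\epsilon)QH_0\psi$, and let $K^+$ be the pseudoinverse of $K$. The vector $\tilde\psi=\psi-\Delta^{-1}K^+H_0\psi$ satisfies
$$
\mathrm i\dot{\tilde\psi}-(1+\epsilon)(\Delta K+H_0)\tilde\psi=O(\Delta^{-1}),
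$$
with a constant depending only on $N$ and $T$. By unitarity, the true final state differs from $\psi(T)$ by $O(\Delta^{-1})$, uniformly in $\epsilon$. Choosing $\Delta$ large proves the claim. ∎

*Remark.* The catalyst replaces the passage through $\ln N$ scales by a single avoided crossing between almost orthogonal states, as in adiabatic search [21]. Both $T$ and $\Delta$ depend on $N$, and we make no claim of efficiency.

## 6. Conclusion

We determined, up to universal constants, the best worst-case performance on the even Ising ring under coherent control errors of amplitude at most $1/2$. Every standard protocol has a worst-case residual energy of at least order $\hat\epsilon^2\ln N$, and slow linear annealing attains this order. Translation-invariant free-fermion controls of range $R$ reduce it to order $\hat\epsilon^2(1+(\ln N)/R)$ and no further. A strong interacting catalyst keeps the success probability bounded away from zero.

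Two features of the setting matter. First, the error is bounded only in amplitude and may depend on the protocol. For constant errors, the adiabatic theorem gives $P\to1$ in the slow limit. Second, our upper bounds take the run time to infinity at fixed $N$ and provide no rate. Natural next questions are the optimal cost under a run-time budget or a bandwidth limit on the error, and whether a local interacting protocol can have a threshold at polynomial run time.

## Appendix A. Technical assumptions and mode decomposition

Protocols and error signals are bounded and measurable, so the Schrödinger equation has a unique absolutely continuous solution. Replacing $H$ by $H'$ changes the final state by at most $(1+\hat\epsilon)\int\|H-H'\|\,\mathrm dt$, uniformly in $\epsilon$. Hence piecewise constant protocols give the same values $J^*$ and $P^*$. In the same way, restricting the errors to piecewise constant signals changes no worst-case value.

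For the mode decomposition, introduce fermions $\mathsf c_j$ by
$$
\sigma_j^x=1-2\mathsf c_j^\dagger\mathsf c_j,\qquad \sigma_j^z=\Big(\prod_{l<j}\sigma_l^x\Big)(\mathsf c_j+\mathsf c_j^\dagger).
$$
In the flip-even sector they obey antiperiodic boundary conditions, and
$$
G_r^{zz},\,G_r^{yy}=\sum_j(\mathsf c_j^\dagger-\mathsf c_j)(\mathsf c_{j\pm r}^\dagger+\mathsf c_{j\pm r}),\qquad
G_r^{yz},\,G_r^{zy}=-\mathrm i\sum_j(\mathsf c_j\pm\mathsf c_j^\dagger)(\mathsf c_{j+r}\pm\mathsf c_{j+r}^\dagger).
$$
After a Fourier transform, these operators preserve the subspace in which each pair of momenta $\pm k$ is either empty or fully occupied. This subspace contains the vacuum $|x^B\rangle$.

Let $\tau_k$ be the Pauli vector of such a pair, with the empty state at $e_z$. For a suitable phase of the occupied state, the operators act as $\frac12\sum_k\omega_k\cdot\tau_k$ with
$$
B:\ (0,0,-4),\qquad G_r^{zz},\,G_r^{yy}:\ 4(\pm\sin rk,\,0,\,-\cos rk),\qquad G_r^{yz},\,G_r^{zy}:\ (0,\,-4\sin rk,\,0).
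$$
This gives (2). The product state with Bloch vectors $f_k$ has energy $-N$ with respect to $C$. It is therefore the unique flip-even ground state, which gives (3).

The fields of $\mathcal H_R$ are those whose $z$-component is a cosine polynomial and whose other components are sine polynomials, all of degree at most $R$. Substituting $\mathrm e^{\mathrm ik}=(1+\mathrm i\eta)/(1-\mathrm i\eta)$ and comparing dimensions gives (4).

## Appendix B. Proof of the alignment estimate (5)

Define the support function of the reachable set by
$$
h(t,n)=\sup_\epsilon\,n\cdot b_\epsilon(t),\qquad n\in\mathbb R^3 .
$$
It is convex and positively homogeneous in $n$, and Lipschitz in $(t,n)$ for $|n|\le1$. Let $\langle\cdot\rangle$ denote the uniform average over unit vectors $n$, and put
$$
w(t)=\langle h(t,n)\rangle,\qquad c(t)=3\langle n\,h(t,n)\rangle .
$$
These are half the mean width and the Steiner point [22], although we need only their definitions. Both are Lipschitz in $t$. We have $w(t_0)=0$ and $c(t_0)=b^0$. Since $h(t_1,n)\le n\cdot b_0(t_1)+d$ for unit $n$, we also have $w(t_1)\le d$.

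Suppose that $\omega$ is constant on $[t,t+\tau]$, and let $O_\alpha$ be the rotation that it generates in time $\alpha$. On this interval, the error enters only through its mean value $e$. Therefore,
$$
h(t+\tau,n)=\max_{|e|\le\hat\epsilon}h\big(t,O_{-(1+e)\tau}\,n\big).
$$
For each $t$, the function $h(t,\cdot)$ is differentiable at almost every unit vector. At such a point, the right derivative in time is
$$
\partial_t^+h=v+\hat\epsilon|v|,\qquad v=-\nabla_nh\cdot(\omega\times n).
$$

Rotation invariance of the average gives $\langle h(t,O_{-\alpha}n)\rangle=w$ and $3\langle n\,h(t,O_{-\alpha}n)\rangle=O_\alpha c$. Differentiating at $\alpha=0$, we find
$$
\langle v\rangle=0,\qquad 3\langle nv\rangle=\omega\times c .
$$
By dominated convergence, it follows for almost every $t$ that
$$
\dot w=\hat\epsilon\,\langle|v|\rangle,\qquad \dot c=\omega\times c+3\hat\epsilon\,\langle n|v|\rangle .
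$$
Hence $|\omega\times c|\le3\dot w/\hat\epsilon$ and $|\dot c-\omega\times c|\le3\dot w$. Integration proves (5).

The bound on $|c(t)-b^0|$ follows by adding the two integrals in (5). The bound on $|c(t)-b_0(t)|$ follows from variation of constants, because the error-free flow consists of rotations. ∎

## Appendix C. Proof of the separation of scales (6)

We use the maximal term of the polynomial in (4), as in Wiman–Valiron theory [23]. We may assume that not all $a_l$ vanish. The function $\ln\max_l|a_l|\eta^l$ is convex and piecewise linear in $\ln\eta$, and it has at most $2R$ corners.

Since $1089=33^2$, the $2R+1$ open intervals $(\eta_j/33,\,33\eta_j)$ are disjoint. One of them therefore contains no corner. A single index $l_0$ is maximal on the closure of this interval. Put $A=|a_{l_0}|\eta_j^{l_0}$. Comparing terms at the two endpoints gives $|a_l|\eta_j^l\le33^{-|l-l_0|}A$, and hence
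$$
\sum_{l\ne l_0}|a_l|\eta_j^l\le\frac A{16}.
$$

The vector $a_{l_0}$ is parallel or perpendicular to $e_z$. In either case, $|a_{l_0}\times c|\ge|a_{l_0}|/4$ for every tilted $c$. Using $|c|\le2$ and $(1+\eta_j^2)^R\le\mathrm e$, we obtain
$$
|\omega(\eta_j)\times c|\ge\frac1{\mathrm e}\Big(\frac A4-\frac A8\Big)=\frac A{8\mathrm e}.
$$
On the other hand, $\omega^\perp$ has no constant term. For $\eta\le\eta_j$, this gives
$$
|\omega^\perp(\eta)|\le\sum_{l\ge1}|a_l|\eta^l\le\frac{\eta}{\eta_j}\cdot\frac{17}{16}A .
$$
Since $17\mathrm e/2<24$, the estimate (6) follows. ∎

## Appendix D. Proof of the slow sweep bound (11)

Take any sequence of run times $T\to\infty$ and any sequence of admissible errors. It suffices to prove the bounds along a subsequence. We suppress the sequence index and write
$$
\rho(s)=1+\epsilon(Ts),\qquad \phi_k(s)=T\int_0^s\rho E_k\,\mathrm ds' .
$$
Let $O^y$ and $O^z$ denote rotations about the coordinate axes, and set $b_k=O^y(\theta_k)\,O^z(-\phi_k)\,\xi_k$. Then
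$$
\xi_k'=\theta_k'\,(\sin\phi_k,\,-\cos\phi_k,\,0)\times\xi_k,\qquad \xi_k(0)=e_z .
$$
Moreover, $p_k=\sin^2(\alpha_k/2)$, where $\alpha_k$ is the angle between $\xi_k(1)$ and $e_z$.

The functions $\xi_k$ are uniformly Lipschitz. Along a subsequence, they converge uniformly, and $\mathrm e^{\mathrm i\phi_k}\rightharpoonup\zeta_k$ and $\rho\rightharpoonup\bar\rho$ weak-$*$ in $L^\infty(0,1)$. Passing to the limit in the integral equation for $\xi_k$ gives a rotation with angular speed $|\theta_k'||\zeta_k|$. The limiting angles therefore satisfy
$$
\alpha_k\le\int_0^1|\theta_k'|\,|\zeta_k|\,\mathrm ds . \tag{14}
$$

We claim that $S=\sum_k|\zeta_k|^2\le\gamma^2$ almost everywhere. Let $\phi$ be one of the phases $\phi_k$, $\phi_k+\phi_l$, or $\phi_k-\phi_l$ with $k\neq l$ in the last case. Then $\phi'=T\rho\,\Omega$, where $\Omega$ is a fixed $C^1$ function with finitely many zeros. For every $C^1$ function $\varphi$ supported away from these zeros and from the endpoints, integration by parts gives
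$$
\int\varphi\,\rho\,\mathrm e^{\mathrm i\phi}\,\mathrm ds=\frac{\mathrm i}{T}\int\Big(\frac{\varphi}{\Omega}\Big)'\mathrm e^{\mathrm i\phi}\,\mathrm ds\longrightarrow0 .
$$
Such functions are dense in $L^1$, so $\rho\,\mathrm e^{\mathrm i\phi}\rightharpoonup0$. Expanding the square of $q=1+2\,\mathrm{Re}\sum_k\zeta_k^*\,\mathrm e^{\mathrm i\phi_k}$, we conclude that
$$
q\rightharpoonup1+2S,\qquad \rho q^2\rightharpoonup\bar\rho\,(1+2S).
$$

Since $\rho(2-\rho)\ge1-\hat\epsilon^2$, we have the pointwise inequality
$$
2q\le\frac{\bar\rho}{\rho}+\frac{\rho q^2}{\bar\rho}\le\frac{\bar\rho\,(2-\rho)}{1-\hat\epsilon^2}+\frac{\rho q^2}{\bar\rho}.
$$
Taking weak limits gives
$$
1+2S\le\frac{\bar\rho\,(2-\bar\rho)}{1-\hat\epsilon^2}\le\frac1{1-\hat\epsilon^2},
$$
which is the claim.

By (14), each limiting angle satisfies $\alpha_k\le\pi\gamma<\pi/2$. The Cauchy–Schwarz inequality further gives
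$$
\sum_k\alpha_k^2\le\pi\int_0^1\sum_k|\theta_k'|\,|\zeta_k|^2\,\mathrm ds\le\pi\gamma^2\Lambda .
$$
Finally, $4\sin^2(\alpha/2)\le\alpha^2$. For $0\le\alpha\le\pi/2$, convexity gives $\tan(\alpha/2)\le2\alpha/\pi$, and integrating this inequality yields $\cos^2(\alpha/2)\ge\mathrm e^{-\alpha^2/\pi}$. Both bounds in (11) follow. ∎
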